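# A Counting Proof of the Mistake Bound for Online Classification with Probability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mistake bounds for kernel online classifiers are normally proved by tracking the hypothesis from round to round. This becomes laborious when stored kernels can be modified, as in the NOCApm algorithm of Chi, He and Zhang (2011). In this paper, their main mistake bound is proved without tracking the hypothesis. The Cauchy–Schwarz inequality is applied once to each kernel as it is created, and the results are added. This gives the original bound, with its constants, and even a smaller one. It also shows that the original bound is never below the number of kernels. An example shows that the dependence on this number cannot be removed.

**Keywords:** Online classification, mistake bound, probability margin, probability product kernel

## 1. Introduction

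The classical analysis of the Perceptron (Novikoff, 1962) has two halves. The first compares the examples with a fixed competitor through the Cauchy–Schwarz inequality. The second controls the norm of the hypothesis by a telescoping sum. Mohri and Rostamizadeh (2013) give a short account covering hinge losses and kernels, and Kivinen et al. (2004) treat margin errors.

Algorithms that save memory also alter what they have stored. The Forgetron (Dekel et al., 2006) shrinks and removes kernels, while the Projectron (Orabona et al., 2008) replaces new kernels by projections. Their analyses must pay for these alterations.

Chi et al. (2011) introduced NOCApm, which stores Gaussian components and reestimates them. Their main result is their Theorem 3. Its proof expands the progress $\|g-f_t\|^2-\|g-f_{t+1}\|^2$ under both kinds of update, estimates three reestimation terms, and then sums a telescoping series and a geometric series. The reestimation cost arises in every round that creates no kernel, but the final sum charges it only as many times as there are kernels. We could not justify that step, and we know of no other proof of the theorem.

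In this paper, we prove the theorem using only the first half of the classical argument. The other ingredient is that every margin error creates a kernel. The link between mistakes and kernels is familiar: Graepel et al. (2000) use it to turn a mistake bound into a sparsity guarantee. Our contribution is the observation that these two ingredients suffice. No potential function, reestimation estimate or margin schedule is needed.

Section 2 recalls the algorithm, and Section 3 proves the bounds. Section 4 tests the statement on an example, and Section 5 concludes.

## 2. The NOCApm algorithm

The learner receives a sequence $S=((\mathbf x_t,y_t))_{t=1}^T$ with $\mathbf x_t\in\mathbb R^D$ and $y_t\in\{-1,1\}$. In round $t$ it predicts the sign of $f_t(\mathbf x_t)$. The definitions in this section follow Chi et al. (2011).

### 2.1. The Problem Setting

A *component* is a Gaussian $\theta=(\boldsymbol\mu,\boldsymbol\Sigma)$, with density $\phi_\theta\in\mathcal H=L^2(\mathbb R^D)$. Mixture weights are omitted, since the algorithm sets them to one and never changes them. The probability product kernel (Jebara et al., 2004) is

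$$\kappa(\theta,\theta')=\langle\phi_\theta,\phi_{\theta'}\rangle ,$$

so $\phi_\theta$ plays the role of $\kappa(\theta,\cdot)$. An instance $\mathbf x$ is represented by $\theta_{\mathbf x}=(\mathbf x,\alpha^2\mathbf I)$. Here $\alpha>0$, as is necessary for $\kappa(\theta_{\mathbf x},\theta_{\mathbf x})$ to be finite. The score that $h\in\mathcal H$ gives to $\mathbf x$ is written

$$h(\mathbf x)=\langle h,\phi_{\theta_{\mathbf x}}\rangle .$$

We abbreviate $\phi_{\theta_{\mathbf x_t}}$ to $\phi_t$. The hinge loss and the cumulative hinge loss are

$$L_\rho(h,(\mathbf x,y))=\max\{0,\rho-yh(\mathbf x)\},\qquad L_{cum,\rho}(h,S)=\sum_{t=1}^T L_\rho(h,(\mathbf x_t,y_t)).$$

### 2.2. The Updating Rule

The parameters are $\rho_0>0$, $0<\tau<1$ and $\epsilon>0$. The algorithm starts with no components, hypothesis $f_1=0$ and threshold $\rho_1=\rho_0$. Round $t$ is a *margin error* if $y_tf_t(\mathbf x_t)\le\rho_t$. In particular, every misclassification is a margin error. The threshold is multiplied by $\tau$ after each margin error and is otherwise unchanged.

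If round $t$ is a margin error, or if $\mathbf x_t$ is farther than $\epsilon$ from the mean of every component, then $\theta_{\mathbf x_t}$ is inserted as a new component:

$$f_{t+1}=f_t+y_t\phi_t. \tag{1}$$

Otherwise the nearest component $\theta_i$ is replaced by a reestimate $\theta_i'$:

$$f_{t+1}=f_t+y_t(\phi_{\theta_i'}-\phi_{\theta_i}). \tag{2}$$

With $n$ the update counter of that component, the reestimate is

$$\boldsymbol\mu_i'=\frac{n\boldsymbol\mu_i+\mathbf x_t}{n+1},\qquad \boldsymbol\Sigma_i'=\frac{n\boldsymbol\Sigma_i+\mathbf x_t\mathbf x_t^{\top}}{n+1}, \tag{3}$$

where only diagonal covariance entries are kept. Formula (3) is used only in Section 4.

## 3. Analysis

Let $M_{\rho_0}(f)$ be the number of margin errors. Both bounds below have the following assumptions: $\kappa(\theta_{\mathbf x},\theta_{\mathbf x})\le X^2$, and some $g\in\mathcal H$ satisfies

$$\|g\|\le B,\qquad L_{cum,\rho'}(g,S)\le M,\qquad\text{where } 2\rho'>X^2 .$$

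The condition $2\rho'>X^2$ is implicit in Chi et al. (2011). Without it, their bounds are negative or undefined.

### 3.1. Internal Memory

Let $E$ be the set of rounds that insert a component, and let $K_{\max}$ be the number of kernels generated. Each insertion adds one kernel, reestimation leaves their number unchanged, and every margin error causes an insertion. Hence

$$M_{\rho_0}(f)\le |E|=K_{\max}. \tag{4}$$

### 3.2. Mistake Bounds

Chi et al. first treat the learner that changes its hypothesis only at margin errors. For completeness we include this case, proved by Novikoff's argument. The main theorem does not use it.

**Theorem 1 (Chi et al., 2011, Theorem 2)** *Under the assumptions above, if the hypothesis is updated by (1) at margin errors and is otherwise unchanged, then*

$$M_{\rho_0}(f)\le\frac{B^2+2M+\frac{2\rho_0}{1-\tau}}{2\rho'-X^2}. \tag{5}$$

**Proof** Put $m=M_{\rho_0}(f)$. The $j$-th margin error increases $\|f_t\|^2$ by $2y_tf_t(\mathbf x_t)+\|\phi_t\|^2\le2\tau^{j-1}\rho_0+X^2$. Since $f_{T+1}$ is the sum of $y_t\phi_t$ over the margin errors,

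$$2(\rho'm-M)\le2\langle g,f_{T+1}\rangle\le B^2+\|f_{T+1}\|^2\le B^2+\frac{2\rho_0}{1-\tau}+mX^2 .$$

Rearranging gives (5). ■

We now come to the main theorem, which covers the full algorithm.

**Theorem 2 (Chi et al., 2011, Theorem 3)** *Under the assumptions above, let NOCApm generate $K_{\max}$ kernels on $S$, and let $W\ge0$ satisfy $\kappa(\theta_i,\theta_i)\le W^2$ for the components $\theta_i$ held during the run. Then*

$$M_{\rho_0}(f)\le\frac{B^2+2M+\frac{2\rho_0}{1-\tau}}{2\rho'-X^2}+\frac{2K_{\max}W(B+K_{\max}W+2W)}{2\rho'-X^2}. \tag{6}$$

**Proof** If $t\in E$, then $\theta_{\mathbf x_t}$ becomes a component, so $\|\phi_t\|\le W$. The definition of the hinge loss and the Cauchy–Schwarz inequality give

$$\rho'\le L_{\rho'}(g,(\mathbf x_t,y_t))+y_t\langle g,\phi_t\rangle\le L_{\rho'}(g,(\mathbf x_t,y_t))+BW .$$

The losses are nonnegative, so summing over $E$ gives $\rho'K_{\max}\le M+K_{\max}BW$. By (4),

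$$M_{\rho_0}(f)\le K_{\max}\le\frac{M+K_{\max}WB}{\rho'}\le\frac{2M+2K_{\max}WB}{2\rho'-X^2}. \tag{7}$$

The right-hand side of (6) is the last fraction plus nonnegative terms. ■

The proof bounds the number of *all* insertions. It therefore also applies if insertions caused by distance are counted as mistakes, and under either convention for the tie $y_tf_t(\mathbf x_t)=\rho_t$.

The constant $W$ has the same meaning as in the original proof, which applies it in round $t$ to the components then held. Section 4 shows that bounding only the final components would make the statement false.

## 4. An Example

The following sequence shows why $K_{\max}$ appears in Theorem 2. It is not needed for the proof.

### 4.1. Setting

Take $D=1$, $\alpha^2=1/(4\pi)$, $\rho_0=\tau=1/2$ and any $\epsilon>0$. The counter $n$ of a new component may start at either $0$ or $1$. The convolution formula for Gaussians gives

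$$\kappa(\theta,\theta')=\mathcal N(\mu-\mu'\mid 0,\Sigma+\Sigma')\le\big(2\pi(\Sigma+\Sigma')\big)^{-1/2}. \tag{8}$$

In particular, $\kappa(\theta_x,\theta_{x'})=e^{-\pi(x-x')^2}$, so we may take $X=1$.

Fix $k\ge1$, put $a=k2^{k+1}$, and choose distinct points $a_1,\dots,a_k\in[a,a+\frac13]$. Present the instances $a_1,a_1,a_2,a_2,\dots,a_k,a_k$, all with label $+1$. The competitor $g=2\phi_{\theta_a}$ has norm $2$ and satisfies $g(a_j)\ge2e^{-\pi/9}>1$. So we may take $B=2$, $\rho'=1$ and $M=0$.

### 4.2. Results

We claim that, before the $j$-th pair, the threshold is $2^{-j}$ and there are $j-1$ components, with means $a_1,\dots,a_{j-1}$ and variances at least $a^2/2$. This holds for $j=1$. Suppose it holds for some $j\le k$.

By (8), each component contributes less than $1/a$ to the score of the first copy of $a_j$. That score is below $k/a<2^{-j}$, so a margin error occurs, $\theta_{a_j}$ is inserted, and the threshold is halved. The second copy has score at least $1$ and lies at the mean of the new component, which is therefore reestimated. By (3), its mean remains $a_j$ and its variance becomes at least $a^2/2$. This proves the claim for $j+1$.

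It follows that

$$M_{\rho_0}(f)=K_{\max}=k .$$

New components have $\kappa(\theta,\theta)=1$, and reestimated ones have $\kappa(\theta,\theta)<1/a$ by (8). There are two consequences.

First, $W=1$ is admissible for every $k$. Thus no function of $B,M,X,W,\rho',\rho_0,\tau$ alone bounds the number of margin errors of NOCApm. In particular, (5) does not extend to the full algorithm, since its right-hand side here equals $6$.

Second, if $W$ had to bound only the final components, then $W=a^{-1/2}$ would be admissible. As $k\to\infty$ we would have $K_{\max}W\to0$, and the right-hand side of (6) would tend to $6$ while the left-hand side equals $k$.

## 5. Conclusion and Discussion

The main mistake bound of Chi et al. (2011) follows by adding one Cauchy–Schwarz inequality per inserted kernel. The proof uses nothing about Gaussians, so it holds for any positive semidefinite kernel, any reestimation formula and any schedule of thresholds.

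The proof also shows a limitation of the theorem. By (7), the right-hand side of (6) is always at least $K_{\max}$, so it never improves on the count (4). That count is attained in Section 4 for arbitrarily large $K_{\max}$, with all other constants in the theorem fixed. A bound on margin errors that is independent of $K_{\max}$ would need further assumptions on the data or a change to the algorithm.
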